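\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\Qf}{\mathcal{Q}}

\begin{document}
\title{Ranking Orthogonal and Rotationally Invariant\\
Sensing Matrices for LASSO Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean square error (MSE) of the LASSO is studied in the large system limit
for rotationally invariant sensing matrices and for $T$-orthogonal ones, which
concatenate $T$ random orthonormal bases. Vehkaper\"a, Kabashima and Chatterjee
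predicted this MSE by the replica method, found a noise level at which the best
ensemble changes in one example, and asked whether the effect is universal. We
prove their formulas in a common generalization, with existence and uniqueness
of the fixed point, and answer the question.

With optimal tuning, the row-orthogonal ensemble is the best rotationally
invariant one for every source and noise level. The noise sensitivity of the
$T$-orthogonal ensemble is strictly Schur-concave in the sparsity pattern
wherever it is finite. For such non-uniform patterns, this ensemble therefore
beats all rotationally invariant ones at low noise. At high noise we find the
exact exponent of the gain over the zero estimator for Bernoulli--Gaussian
sources. It shows that, for every non-uniform pattern, the $T$-orthogonal
ensemble eventually loses to each rotationally invariant one, including the
standard Gaussian ensemble. For some patterns it loses to the Gaussian ensemble
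at all noise levels.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a sparse vector $\vm{x}^0\in\R^N$ is to be
estimated from $M<N$ measurements
\begin{equation}
\vm{y}=\vm{A}\vm{x}^0+\sigma\vm{w},
\end{equation}
where $\vm{w}$ is standard Gaussian and $\sigma>0$. The LASSO with parameter
$\lambda>0$ returns
\begin{equation}\label{eq:lasso}
\hat{\vm{x}}\in\mathop{\rm arg\,min}_{\vm{x}\in\R^N}
\Big\{\frac1{2\lambda}\|\vm{y}-\vm{A}\vm{x}\|^2+\|\vm{x}\|_1\Big\}.
\end{equation}
We ask which random ensemble for $\vm{A}$ gives the smallest MSE when the
compression rate and the power are fixed and $\lambda$ is tuned. The source may
consist of blocks of different densities, which the estimator does not use.

\subsection{Brief Literature Review}

For Gaussian matrices, the noise-free recovery threshold \cite{DT}, the
limiting MSE \cite{BM}, the noise sensitivity \cite{DMM} and large noise
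expansions \cite{WWM} are known. For rotationally invariant matrices, replica
predictions appear in \cite{TCVS,VKC}. Rigorous work on this class mostly uses
orthogonal or vector approximate message passing (VAMP) \cite{MP,RSF,Tak}.
Gerbelot, Abbara and Krzakala \cite{GAK} linked VAMP to convex regularized
least squares. Li and Sur \cite{LS} gave a complete risk characterization under
additional assumptions. Tan, Yang and Rush \cite{TYR} treat separable convex
penalties with any positive added ridge term. Universality beyond Haar singular
vectors is studied in \cite{DSL}.

\subsection{Related Prior Work}

Our starting point is the paper of Vehkaper\"a, Kabashima and Chatterjee
\cite{VKC}. Its two propositions give replica symmetric formulas for the MSE in
the $T$-orthogonal and rotationally invariant setups; see \cite{Wen} for a
replica extension. Solving them numerically led to three observations. First,
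flat spectra did best, and the MSE of the geometric ensemble grew with its
peak-to-average ratio. Second, the Gaussian ensemble was worse than both
orthogonal constructions in every case tested. Third, for one non-uniform
pattern the $T$-orthogonal ensemble won at low noise and the row-orthogonal one
at high noise. Whether this crossover holds for other parameters was left open.

The closest rigorous comparisons are the following. Thrampoulidis and Hassibi
\cite{TH} computed the low noise error of the constrained LASSO for
row-orthogonal matrices and found it smaller than for Gaussian ones. The effect
of the spectrum on expectation propagation is studied in \cite{MXM}. In
\cite{TYR}, the flat spectrum is shown to minimize a lower bound on the risk of
convex estimators. Ordering this bound does not order the LASSO risks.

For concatenated bases without noise, the replica calculation of \cite{KVC}
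found improved thresholds for localized sparsity and $2\le T\le8$. McCoy and
Tropp \cite{MT} located the threshold of a different program, which has a
separate constraint for each block. Chen et al.\ \cite{Chen} proved that basis
pursuit has the Gaussian threshold when the support is uniformly distributed.

\subsection{Contribution and Summary of Results}

Proposition~\ref{p:formula} proves both formulas of \cite{VKC} for general
source laws and bounded spectra. Its case $T=1$ is close to \cite{GAK,LS,TYR}.
The main contribution is the ranking of the ensembles, which takes further
analysis even when the formulas are granted. Proposition~\ref{p:spectrum}
proves the first observation above. Propositions~\ref{p:low} and \ref{p:high}
determine the tuned MSE at low and high noise and its dependence on the
sparsity pattern. They show that the second observation does not hold in
general. They also show that the crossover occurs for every non-uniform
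Bernoulli--Gaussian pattern of finite noise sensitivity, and that it can fail
for other patterns (Corollary~\ref{c:rank}).

\subsection{Notation and Paper Outline}

The variables $Z,W$ are standard Gaussian and independent of everything else.
Their density is $\phi$ and their tail function is $\Qf$. We write
$\psi(y)=\max(-1,\min(y,1))$ for clipping and
$\eta(y;\theta)=y-\theta\psi(y/\theta)$ for soft thresholding. Convergence of
empirical laws is meant in the Wasserstein-2 distance, in probability.

Section~\ref{s:form} defines the model and Section~\ref{s:res} states the
results. Section~\ref{s:sketch} outlines the derivation and relates it to the
replica formulas. The proofs are in the appendices.

\section{Problem Formulation and Methods}\label{s:form}

\begin{defn}\label{d:setup}
Fix $T\ge1$, let $N=Tn$ and $M\le n$, and put
\[
\vm{A}=\vm{D}\,[\vm{O}_1\ \cdots\ \vm{O}_T].
\]
The $\vm{O}_t$ are independent $n\times n$ Haar orthogonal matrices, and
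$\vm{D}\in\R^{M\times n}$ is nonnegative diagonal with
$\vm{D}^\tp\vm{D}={\rm diag}(s_1,\dots,s_n)$. In the \emph{large system limit},
$n\to\infty$, $M/N\to\alpha\in(0,1)$, the $s_i$ are at most a constant $s_+$,
and their empirical law converges to that of a variable $s$ with $\E s=1$ and
$\Prb(s>0)=\alpha T$.

The source is independent of $(\vm{A},\vm{w})$. The empirical law of its $t$th
block $\vm{x}^0_t\in\R^n$ converges to that of a variable $X_t$ with
$\E X_t^2<\infty$. The \emph{sparsity pattern} is $\vm{\rho}=(\rho_t)$, where
$\rho_t=\Prb(X_t\ne0)$, and $\rho$ denotes its average.
\end{defn}

The \emph{$T$-orthogonal} setup is $\vm{D}=\vm{I}$ with $T\ge2$. The
\emph{rotationally invariant} setup is $T=1$. Here left singular vectors can be
absorbed in the noise, and a random spectrum is handled by conditioning. Its
special cases include:
\begin{itemize}
\item \emph{row-orthogonal}: $s\in\{0,1/\alpha\}$;
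\item \emph{standard Gaussian}: $s$ has the Mar\v{c}enko--Pastur law,
$\E s^2=1+1/\alpha$, and any $s_+>(1+\alpha^{-1/2})^2$ will do;
\item \emph{geometric}: given $s>0$, $s\propto e^{-\gamma U}$ with $U$ uniform
on $[0,1]$; the peak-to-average ratio is $\gamma/(1-e^{-\gamma})$.
\end{itemize}
To compare the two setups we use the same source and $\alpha=1/T$. A
rotationally invariant matrix sees this source as one block, whose law is the
equal mixture of the laws of the $X_t$.

\subsection{Scalar Channels}

For $\tau_t,\theta_t>0$ define
\begin{gather*}
Y_t=X_t+\tau_tZ,\qquad d_t=\Prb(|Y_t|>\theta_t),\qquad
\mse_t=\E(\eta(Y_t;\theta_t)-X_t)^2,\\
F_t(x,z)=\frac{\theta_t}{1-d_t}\psi\Big(\frac{x+z}{\theta_t}\Big)-z,
\qquad v_t=\E F_t(X_t,\tau_tZ)^2 .
\end{gather*}
Evaluating at $(X_t,\tau_tZ)$, we have
\begin{equation}\label{eq:div}
\E\,\partial_zF_t=0,\qquad \E(\partial_zF_t)^2=\frac{d_t}{1-d_t}.
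\end{equation}
Gaussian integration by parts gives $\E ZF_t=0$. Since
$X_t-\eta(Y_t;\theta_t)=(1-d_t)F_t-d_t\tau_tZ$, it follows that
\begin{equation}\label{eq:pyth}
\frac{\theta_t^2\,\E\psi(Y_t/\theta_t)^2}{(1-d_t)^2}=\tau_t^2+v_t,\qquad
\mse_t=(1-d_t)^2v_t+d_t^2\tau_t^2 .
\end{equation}

\subsection{Fixed Point Equations}

The unknowns are positive numbers $S,q,\{\tau_t,\theta_t\}$. With
$d=\sum_td_t$ and $g=Ss/(\lambda+Sds)$, the equations are
\begin{subequations}\label{eq:fp}
\begin{align}
\theta_t&=S(1-d_t),&&t=1,\dots,T,\label{eq:fa}\\
\E\psi(Y_t/\theta_t)^2&=q,&&t=1,\dots,T,\label{eq:fb}\\
\E g&=1,\label{eq:fc}\\
S^2q&=\sigma^2\,\E(g^2/s)+\E g^2\,\textstyle\sum_tv_t,\label{eq:fd}
\end{align}
\end{subequations}
where $g^2/s=0$ if $s=0$. By \eqref{eq:pyth}, a solution has
$S^2q=\tau_t^2+v_t$ for all $t$. From $dg<1$, \eqref{eq:fc} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bounds}
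d<\alpha T\le1,\qquad d\,\E g^2<1,\qquad \E(g^2/s)\ge1,\qquad
\E g^2\ge\frac1{\alpha T}.
\end{equation}
Each of the last two is an equality exactly when $s$ is constant on $\{s>0\}$.

\section{Results for LASSO Reconstruction}\label{s:res}

\subsection{Analytical Results}

\begin{prop}\label{p:formula}
For all $\lambda,\sigma>0$, the system \eqref{eq:fp} has exactly one solution.
For any choice of minimizers in \eqref{eq:lasso}, the empirical law of
$(\vm{x}^0_t,\hat{\vm{x}}_t)$ converges to that of $(X_t,\eta(Y_t;\theta_t))$.
In particular,
\[
\frac1N\|\hat{\vm{x}}-\vm{x}^0\|^2\to\mse(\lambda):=\frac1T\sum_t\mse_t
\]
in probability. The solution satisfies
\begin{equation}\label{eq:qbound}
\lambda^2q\le s_+\big(\alpha T\sigma^2+\textstyle\sum_t\E X_t^2\big).
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{a:formula}.\end{proof}

\begin{remark}\label{r:row}
In the $T$-orthogonal setup, \eqref{eq:fc} and \eqref{eq:fd} read
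\begin{equation}\label{eq:Torth}
\lambda=S(1-d),\qquad \sigma^2=\textstyle\sum_t\tau_t^2-(T-1)S^2q .
\end{equation}
If all $X_t$ have the same law, the system reduces to that of the
row-orthogonal setup with $\alpha=1/T$, as noted in \cite{VKC}.
\end{remark}

From now on we study the tuned error $\mse^\star=\inf_{\lambda>0}\mse(\lambda)$.

\begin{prop}\label{p:spectrum}
Let $T=1$ and fix $\alpha$, $\sigma$ and the source law.
\begin{enumerate}
\item The row-orthogonal ensemble minimizes $\mse^\star$. For any other
spectrum, $\mse(\lambda)$ strictly exceeds this minimum for every $\lambda$.
\item In the geometric setup, $\mse^\star$ is nondecreasing in the
peak-to-average ratio.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{a:spectrum}.\end{proof}

We turn to the $T$-orthogonal setup at low noise. For $0\le\varrho<q<1$, let
$a>0$ be the unique solution of $q=\varrho+(1-\varrho)\E\psi(Z/a)^2$, and put
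\begin{equation}\label{eq:Hmu}
H(\varrho,q)=\frac{(1-\varrho)^2\,\Prb(|Z|<a)^2}{a^2},\qquad
\mu(\varrho,q)=\varrho(1+a^2)+(1-\varrho)\E\eta(Z;a)^2 .
\end{equation}
With $G(q)=\sum_tH(\rho_t,q)-(T-1)q$ and $\inf\emptyset=\infty$, define the
\emph{noise sensitivity}
\begin{equation}
C(\vm{\rho})=\inf\Big\{\frac{\sum_tH(\rho_t,q)\mu(\rho_t,q)}{T\,G(q)}:\
\max_t\rho_t<q<1,\ G(q)>0\Big\}.
\end{equation}
Let $\delta(\rho)=\min_{a}\{\rho(1+a^2)+(1-\rho)\E\eta(Z;a)^2\}$ be the
Donoho--Tanner threshold. Recall that $\vm{\rho}'$ \emph{majorizes} $\vm{\rho}$
if the two have equal sums and, for each $k$, the $k$ largest entries of
$\vm{\rho}'$ sum to at least as much as those of $\vm{\rho}$.

\begin{prop}\label{p:low}
Take the $T$-orthogonal setup with $\vm{\rho}\in[0,1)^T$, $\rho>0$ and
arbitrary laws for the nonzero entries.
\begin{enumerate}
\item $\lim_{\sigma\to0}\mse^\star/\sigma^2=C(\vm{\rho})$.
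\item If $C(\vm{\rho})<\infty$ and $\vm{\rho}'$ majorizes $\vm{\rho}$ without
being a permutation of it, then $C(\vm{\rho}')<C(\vm{\rho})$.
\item With $\delta=\delta(\rho)$, the uniform pattern has
$C=\delta(1-\delta)/(1-T\delta)$ if $T\delta<1$, and $C=\infty$ otherwise.
Every non-uniform pattern with $T\delta\le1$ has $C<\infty$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{a:low}.\end{proof}

Up to normalization, the uniform value is the constant found in \cite{TH}.
Since $C<\infty$ is an open condition, part 3 shows that the region of finite
noise sensitivity extends past the Donoho--Tanner threshold at each non-uniform
pattern on that threshold.

At high noise the relevant quantity is the gain over the zero estimator. For
$\vm{\rho}\in[0,1]^T$ with $\rho>0$, let $\mathcal E(\vm{\rho})$ be the unique
positive zero of
\begin{equation}
\Xi(\zeta)=\frac1T\sum_te^{-\zeta\rho_t}
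\Big[\rho_t\big(1+(2\zeta-1)e^\zeta\big)-1\Big].
\end{equation}
For a uniform pattern, and in particular for $T=1$, we write $\mathcal E(\rho)$.

\begin{prop}\label{p:high}
Let the nonzero entries be standard Gaussian. Take a sequence of setups from
Definition~\ref{d:setup} along which the empirical distribution of $\{\rho_t\}$
is fixed with $\rho>0$, $\alpha Ts_+$ is bounded, and
$\nu:=\sigma^2+T\rho\,\E s^2\to\infty$. Then
\[
\rho-\mse^\star=\exp\big\{-(\mathcal E(\vm{\rho})+o(1))\,\nu\big\}.
\]
Moreover, $\mathcal E(\vm{\rho})>\mathcal E(\rho)$ for every non-uniform
pattern.
\end{prop}
\begin{proof}See Appendix~\ref{a:high}.\end{proof}

Any fixed setup with $\sigma\to\infty$ meets these conditions. Thus all
rotationally invariant ensembles share the exponent $\mathcal E(\rho)$.

\subsection{Ranking of the Ensembles}

\begin{cor}\label{c:rank}
Let $\vm{\rho}\in[0,1)^T$ be non-uniform, and compare ensembles by $\mse^\star$
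at equal compression rates. In parts 2 and 3, let the nonzero entries be
standard Gaussian.
\begin{enumerate}
\item Suppose $C(\vm{\rho})<\infty$, which holds if $T\delta(\rho)\le1$. There
is $\sigma_0>0$ such that for $\sigma<\sigma_0$ the $T$-orthogonal ensemble is
strictly better than all rotationally invariant ensembles.
\item For each rotationally invariant ensemble there is $\sigma_1<\infty$ such
that for $\sigma>\sigma_1$ the $T$-orthogonal ensemble is strictly worse.
\item Repeat the pattern $L$ times. For all large $L$, the $LT$-orthogonal
ensemble is strictly worse than both the row-orthogonal and the standard
Gaussian ensemble at every $\sigma>0$.
\end{enumerate}
\end{cor}
\begin{proof}
Every pattern majorizes the uniform one with the same average. By
Proposition~\ref{p:low} and Remark~\ref{r:row}, the $T$-orthogonal ensemble
beats the row-orthogonal one for small $\sigma$.
Proposition~\ref{p:spectrum} then gives part 1. Part 2 follows from
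Proposition~\ref{p:high}, since $\nu\sim\sigma^2$ for both ensembles.

In part 3, $\nu=\sigma^2+LT\rho$ for the two orthogonal ensembles and
$\nu=\sigma^2+(LT+1)\rho$ for the Gaussian one. Proposition~\ref{p:high}
applies to all three along any sequence $(L,\sigma)$ with $L\to\infty$. Hence
no such sequence can consist of counterexamples.
\end{proof}

\begin{example}
The crossover in \cite{VKC} was seen for $T=2$ and $\vm{\rho}=(0.4,0)$. Here
$\delta(0.2)>1/2$, while $G(0.645)\approx0.037>0$. So the $T$-orthogonal
ensemble has finite noise sensitivity and no rotationally invariant one does.
The high noise exponents are $\mathcal E(\vm{\rho})\approx1.29$ and
$\mathcal E(\rho)\approx1.14$.
\end{example}

\section{Sketch of the Derivation and Comparison to Existing Results}
\label{s:sketch}

\subsection{Main Steps}

We obtain a solution of \eqref{eq:fp} from the Lagrange conditions of a
variational problem. We then follow the strategy of Bayati and Montanari
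\cite{BM}: an iteration with known statistics produces an approximate
stationary point, which must be close to every minimizer. The iteration is a
multi-block form of VAMP \cite{MP,RSF}, started at its fixed point as in
\cite{LS}.

At low noise the blocks interact only through $q$. The key fact is the
differential inequality in Lemma~\ref{l:convex}, which shows that moving
density from a sparser block to a denser one helps at each fixed $q$. At high
noise $\tau_t^2\approx\nu-\rho_t$, because a block does not interfere with
itself. The thresholds are nearly equal, so the sparser and noisier blocks
cross them disproportionately often. This produces the unfavorable weights
$e^{-\zeta\rho_t}$ in $\Xi$.

\subsection{Equivalence with the Replica Formulas}

The variables of \cite{VKC} are $\hat m_t=1/\theta_t$,
$\hat\chi_t=\tau_t^2/\theta_t^2$, $R_t=d_t$, $\chi_t=\theta_td_t$ and
$\Lambda_t=1/(Sd_t)$. By \eqref{eq:pyth},
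$\mse_t/\chi_t^2-\hat\chi_t=\Lambda_t^2v_t$.

In \cite[Prop.~1]{VKC}, the equations for $\hat m_t$ and $\Lambda_t$ are
\eqref{eq:fa} and $\lambda=S(1-d)$. The matrix $\vm{\Delta}$ there has
$(-\vm{\Delta}^{-1})_{tj}=S^2d_t^2[(1-2d_t)1_{\{t=j\}}+d_j^2]$. Multiplying the
equations for $\hat\chi_t$ by this matrix gives
\[
(1-2d_t)v_t+d_t^2\textstyle\sum_jv_j=\mse_t-\sigma^2d_t^2,
\]
that is, $\tau_t^2+v_t=\sigma^2+\sum_jv_j$. These are \eqref{eq:fb} and
\eqref{eq:fd}.

In \cite[Prop.~2]{VKC}, the equation for $\Lambda$ is \eqref{eq:fc}, and
$\Lambda'=-\Lambda^2/\E(1-dg)^2$. The equation for $\hat\chi$ becomes
$v\,\E(1-dg)^2=\mse-\sigma^2d^2\,\E(g^2/s)$, which is \eqref{eq:fd}.

\section{Conclusions}

The replica formulas of \cite{VKC} hold for bounded spectra, and a flat
spectrum is always best among rotationally invariant ensembles. Non-uniform
sparsity puts the $T$-orthogonal ensemble ahead of this whole class at low
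noise, provided its noise sensitivity is finite. For Bernoulli--Gaussian
sources it puts that ensemble behind each member of the class at high noise.
The high noise differences are exponentially small, because all tuned errors
approach $\rho$. We have not determined the number of crossings at
intermediate noise, or the high noise ranking for other amplitude laws.

\appendices

\section{Proof of the MSE Formula}\label{a:formula}

\subsection{Existence of a Solution}

Work in the $L^2$ space of independent $X_1,\dots,X_T,s,Z,W$. Let $\mathcal C$
be the convex set of points $(r,u,U_1,\dots,U_T)$, with $r\in\R$, such that
$u=0$ on $\{s=0\}$, $|U_t|\le1$ for $t\ge1$, and $\|U_t\|_2\le r$ for $t\ge0$.
Here $U_0=\sqrt s\,u$. Put $h_t=\E ZU_t$ and
\[
\Phi=\sum_{t\ge1}\E X_tU_t+\sigma\E Wu-\frac\lambda2\E u^2,\qquad
\mathcal G=\sum_{t\ge0}h_t^2-Tr^2 .
\]
We maximize $\Phi$ on $\mathcal C\cap\{\mathcal G\ge0\}$. This set is weakly
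closed and contains the origin. Its part where $\Phi\ge0$ is bounded, and
$\Phi$ is weakly upper semicontinuous. So a maximizer exists. Replacing $Z$ by
$-Z$ in individual functions, we may assume that all $h_t\ge0$.

Let $B$ be a clipped copy of $Z$, scaled so that $\|B\|_2=1$. Then
$\beta=\E ZB$ can be made arbitrarily close to one. The point $r=\epsilon$,
$U_t=\epsilon B$, $u=\epsilon\sqrt s(Z+W)/\sqrt{2\E s^2}$ is feasible and has
$\Phi>0$ when $\beta$ is close to one and $\epsilon$ is small. Hence $r>0$ at
the maximizer.

A bounded variable is not a nonzero multiple of $Z$, so $h_t<r$ for $t\ge1$. If
$T=1$, then also $h_0<r$, because $\Prb(s=0)>0$. The constraint now gives
$h_t^2\ge\sum_{j\ne t}(r^2-h_j^2)>0$ for every $t\ge0$.

Suppose $\mathcal G=0$ at the maximizer. For small $\epsilon$ the point
$(\epsilon,\epsilon u/r,\epsilon B,\dots,\epsilon B)$ lies in $\mathcal C$. The
derivative of $\mathcal G$ toward it is
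$2\epsilon\sum_{t\ge1}h_t(\beta-h_t/r)$, which is positive for $\beta$ close to
one. With this constraint qualification, separation in $\R^2$ gives $S\ge0$
such that $S\mathcal G=0$ and our point maximizes the linearization of
$\Phi+S\mathcal G/2$ over $\mathcal C$. If $\mathcal G>0$, the same holds with
$S=0$.

The norm constraints satisfy Slater's condition. Write their multipliers as
$r\theta_t\ge0$, and put $\tau_t=Sh_t$. Stationarity means
\[
\sum_{t\ge0}\theta_t=TS,\qquad
(\lambda+\theta_0s)u=\sigma W+\tau_0\sqrt sZ\ \text{ on }\{s>0\},
\]
and $U_t=\psi(Y_t/\theta_t)$ whenever $t\ge1$ and $\theta_t>0$.

Computing $h_0$ from this $u$ and dividing by $h_0$ gives
$\E[Ss/(\lambda+\theta_0s)]=1$. Thus $S>0$ and $\theta_0<S$. If $t\ge1$ and
$\theta_t>0$, integration by parts gives $h_t=\tau_t(1-d_t)/\theta_t$, so
$\theta_t=S(1-d_t)$. The $T+1$ numbers $\theta_t$ are therefore below $S$ and
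sum to $TS$, so all are positive. Hence the norm constraints are tight,
$\mathcal G=0$ and $\theta_0=Sd$. With $q=r^2$ we have
\eqref{eq:fa}--\eqref{eq:fc}. Finally, $\mathcal G=0$ says
$\tau_0^2=\sum_{t\ge1}v_t$, and then $\|U_0\|_2^2=q$ is \eqref{eq:fd}.

\subsection{A Stationary Iteration}

Fix any solution of \eqref{eq:fp}. Make $\vm{D}$ square by adding zero rows,
and extend $\vm{w}$ by independent standard Gaussian entries. This changes the
objective in \eqref{eq:lasso} only by a constant. Start from independent
$\vm{z}_t^0\sim\mathcal N(0,\tau_t^2\vm{I})$ and, for $k\ge1$, set
\begin{gather*}
\vm{e}_t^k=F_t(\vm{x}_t^0,\vm{z}_t^{k-1}),\qquad
\vm{b}_t^k=\vm{O}_t\vm{e}_t^k,\qquad
\vm{u}^k=(\lambda\vm{I}+Sd\vm{D}^2)^{-1}
\Big(\sigma\vm{w}+\vm{D}\sum_t\vm{b}_t^k\Big),\\
\vm{a}_t^k=S\vm{D}\vm{u}^k-\vm{b}_t^k,\qquad
\vm{z}_t^k=\vm{O}_t^\tp\vm{a}_t^k .
\end{gather*}

\begin{lemma}\label{l:se}
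For fixed $k$, the empirical law of $(\vm{x}_t^0,\vm{z}_t^k)$ converges to that
of $(X_t,\tau_tZ)$. Also $\|\vm{e}_t^{k+1}-\vm{e}_t^k\|^2/n$ converges in
probability to a constant $\varepsilon_t^k$, and $\varepsilon_t^k\to0$ as
$k\to\infty$.
\end{lemma}

\begin{proof}
We use the Haar conditioning technique of \cite{RSF,Tak}. We claim that the
joint empirical laws of $(\vm{x}_t^0,\{\vm{z}_t^j\}_j)$ and of
$((s_i),\vm{w},\{\vm{b}_t^j\}_{t,j})$ converge to laws of the following form:
\begin{itemize}
\item $(\mathsf z_t^j)_j$ is centered Gaussian with variances $\tau_t^2$,
independent of $X_t$;
\item the families $(\mathsf b_t^j)_j$ are centered Gaussian with variances
$v_t$, independent of each other and of $(s,W)$.
\end{itemize}
The proof is by induction over the multiplications by $\vm{O}_t$ or
$\vm{O}_t^\tp$, one at a time. The limits of the other iterates are
\[
\mathsf e_t^j=F_t(X_t,\mathsf z_t^{j-1}),\qquad
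\mathsf a_t^j=\sigma(g/\sqrt s)W+g\textstyle\sum_l\mathsf b_l^j-\mathsf b_t^j .
\]
For all variables constructed so far, \eqref{eq:div} and \eqref{eq:fc} give
\begin{equation}\label{eq:orth}
\E\,\mathsf e_t^i\mathsf z_t^j=0,\qquad \E\,\mathsf a_t^i\mathsf b_t^j=0 .
\end{equation}
Also $\E(\mathsf e_t^j)^2=v_t$, and $\E(\mathsf a_t^j)^2=S^2q-v_t=\tau_t^2$ by
\eqref{eq:fd}.

The products revealed so far impose a constraint $\vm{O}_t\vm{P}=\vm{P}'$. The
columns of $\vm{P}$ are earlier $\vm{e}_t^j,\vm{z}_t^j$ with $j\ge1$, and those
of $\vm{P}'$ are the matching $\vm{b}_t^j,\vm{a}_t^j$. Given the past, the
$\vm{O}_t$ are independent and uniform subject to these constraints. We keep
the limiting Gram matrix of $\vm{P}$ nonsingular as follows.

Project the next input as $\vm{e}_t^k=\vm{P}\vm{c}_n+\vm{e}^\perp$. Then
$\vm{c}_n\to\vm{c}$ and $\|\vm{e}^\perp\|/\sqrt n\to c_0$ for deterministic
$\vm{c}$ and $c_0$. By \eqref{eq:orth}, $\vm{c}$ vanishes on the $\vm{z}$
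columns. If $c_0=0$, replace the product by $\vm{P}'\vm{c}$ and reveal nothing.
All updates are Lipschitz, so this changes each later iterate by
$o_\Prb(\sqrt n)$. If $c_0>0$, reveal the product. The vector
$\vm{O}_t\vm{e}^\perp$ is uniform on a sphere in the orthogonal complement of
$\vm{P}'$, whose codimension is bounded. In both cases
\[
\vm{b}_t^k=\vm{P}'\vm{c}+c_0\vm{\gamma}+o_\Prb(\sqrt n),
\]
with $\vm{\gamma}$ standard Gaussian and independent of the past. Since
$\vm{P}'\vm{c}$ combines only earlier $\vm{b}_t^j$, the claim extends to
$\vm{b}_t^k$. The variance is $v_t$ because $\vm{O}_t$ preserves norms. The
product $\vm{O}_t^\tp\vm{a}_t^k$ is treated in the same way, with $\vm{P}$ and
$\vm{P}'$ exchanged. This proves the claim.

Let $\mathsf z,\mathsf z'$ be jointly Gaussian and centered with equal
variances, and let $F$ be Lipschitz. The Hermite expansion and the inequality
$1-x^j\le j(1-x)$ on $[-1,1]$ give
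$\E(F(\mathsf z)-F(\mathsf z'))^2\le\E F'(\mathsf z)^2\,\E(\mathsf z-\mathsf z')^2$.
Apply this given $X_t$, and use \eqref{eq:div} and the orthogonality of
$\vm{O}_t$:
\[
\varepsilon_t^{k+1}\le\frac{d_t}{1-d_t}\E(\mathsf a_t^{k+1}-\mathsf a_t^k)^2
=\frac{d_t}{1-d_t}\Big((\E g^2-1)\varepsilon_t^k
+\E g^2\sum_{l\ne t}\varepsilon_l^k\Big).
\]
If $\varepsilon_l^k\le Kd_l$ for all $l$, the bracket is at most
$K(d\,\E g^2-d_t)\le Kd\,\E g^2(1-d_t)$. So $\max_t\varepsilon_t^k/d_t$
contracts by the factor $d\,\E g^2<1$.
\end{proof}

\subsection{From the Iterates to the Minimizers}

The next lemma is a standard small ball and net argument.

\begin{lemma}\label{l:sparse}
If $\beta<\alpha T$, there is $c>0$ such that, with probability tending to one,
$\|\vm{A}\vm{h}\|\ge c\|\vm{h}\|$ for all $\vm{h}$ with at most $\beta n$
nonzero entries.
\end{lemma}

\begin{proof}
Choose $\beta'\in(\beta,\alpha T)$ and $s_->0$ such that at least
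$m=\lceil\beta'n\rceil$ of the $s_i$ exceed $s_-$ for large $n$. Let $\vm{B}$
consist of $m$ corresponding rows of $[\vm{O}_1\cdots\vm{O}_T]$. Then
$\|\vm{A}\vm{h}\|\ge\sqrt{s_-}\|\vm{B}\vm{h}\|$ and $\|\vm{B}\|=\sqrt T$.

A unit vector $\vm{h}$ has a block of norm at least $T^{-1/2}$. The joint
density of $m\le n-2$ coordinates of a uniform unit vector is at most
$(n/2\pi)^{m/2}$. Conditioning on the other blocks gives
$\Prb(\|\vm{B}\vm{h}\|\le\epsilon)\le(\epsilon\sqrt{eT/\beta'})^m$. The sparse
unit vectors have a net of mesh $\epsilon/(2\sqrt T)$ with at most
$2^N(6\sqrt T/\epsilon)^{\beta n}$ points. As $\beta'>\beta$, the union bound
tends to zero for small fixed $\epsilon$. Outside that event,
$\|\vm{B}\vm{h}\|\ge\epsilon/2$ for all sparse unit vectors.
\end{proof}

Below, $K$ denotes constants independent of $k$ and $n$. Put
\[
\tilde{\vm{x}}_t=\eta(\vm{x}_t^0+\vm{z}_t^k;\theta_t),\qquad
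\vm{p}_t=\psi\big((\vm{x}_t^0+\vm{z}_t^k)/\theta_t\big),\qquad
\vm{\Delta}_t=\vm{e}_t^{k+1}-\vm{e}_t^k .
\]
Then $\vm{p}$ is a subgradient of $\|\cdot\|_1$ at $\tilde{\vm{x}}$, and the
iteration gives
\[
S\vm{p}_t=S\vm{O}_t^\tp\vm{D}\vm{u}^k+\vm{\Delta}_t,\qquad
\vm{x}_t^0-\tilde{\vm{x}}_t
=\vm{e}_t^k-Sd_t\vm{O}_t^\tp\vm{D}\vm{u}^k+(1-d_t)\vm{\Delta}_t .
\]
Hence $\|\vm{y}-\vm{A}\tilde{\vm{x}}-\lambda\vm{u}^k\|\le K\|\vm{\Delta}\|$, and
$\vm{\xi}=\vm{p}-\vm{A}^\tp(\vm{y}-\vm{A}\tilde{\vm{x}})/\lambda$ satisfies
$\|\vm{\xi}\|\le K\|\vm{\Delta}\|$.

By \eqref{eq:bounds} we can choose $\epsilon,\gamma>0$ with
$d+3\epsilon<\alpha T$ and $\sum_t\Prb(|Y_t|>(1-\gamma)\theta_t)<d+\epsilon$.
The set $I=\{i:|p_i|>1-\gamma\}$ then has size at most $(d+\epsilon)n$ with
probability tending to one. Let $\hat{\vm{x}}$ be any minimizer and put
$\vm{h}=\hat{\vm{x}}-\tilde{\vm{x}}$. Comparing objective values gives
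\[
\frac1{2\lambda}\|\vm{A}\vm{h}\|^2+\gamma\|\vm{h}_{I^c}\|_1
\le\|\vm{\xi}\|\,\|\vm{h}\| .
\]
Apply Lemma~\ref{l:sparse} to the part of $\vm{h}$ on $I$ and on its
$\lceil\epsilon n\rceil$ largest other entries. The remainder has norm at most
$\|\vm{h}_{I^c}\|_1/\sqrt{\epsilon n}$. Therefore
\[
\|\vm{h}\|\le K\Big(\|\vm{A}\vm{h}\|+\frac{\|\vm{h}_{I^c}\|_1}{\sqrt n}\Big)
\le K\Big(\sqrt{\|\vm{\xi}\|\|\vm{h}\|}
+\frac{\|\vm{\xi}\|\|\vm{h}\|}{\sqrt n}\Big).
\]
For large $k$, Lemma~\ref{l:se} lets us absorb the last term, so
$\|\vm{h}\|\le K\|\vm{\Delta}\|$. Letting $n\to\infty$ and then $k\to\infty$
proves the convergence in Proposition~\ref{p:formula}.

It also shows that
$\|\vm{A}^\tp(\vm{y}-\vm{A}\hat{\vm{x}})\|^2/N\to\lambda^2q$. For the original
$M$ measurements, $\|\vm{y}-\vm{A}\hat{\vm{x}}\|\le\|\vm{y}\|$ and
$\|\vm{y}\|^2/n\to\alpha T\sigma^2+\sum_t\E X_t^2$. Together with
$\|\vm{A}\|^2\le Ts_+$, this gives \eqref{eq:qbound}.

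Finally, all solutions of \eqref{eq:fp} give the same law of
$\eta(Y_t;\theta_t)$, since each describes the same limit. This law determines
$d_t$. Then \eqref{eq:fc} determines $S$, and \eqref{eq:fa} determines
$\theta_t$. As $\E\eta(Y_t;\theta_t)^2$ has $\tau_t$-derivative
$2\tau_td_t>0$, the values $\tau_t$ and $q$ are determined as well.
\hfill$\square$

\section{Comparison of Spectra}\label{a:spectrum}

Let $T=1$ and drop the block index. For $d\in[0,\alpha)$, let $\ell(d)>0$ be
the unique number for which $g=s/(\ell(d)+ds)$ has mean one. Put
$\mathcal A(d)=\E(g^2/s)$ and $\mathcal B(d)=\E g^2-1$. As $\lambda$ varies,
the solutions of \eqref{eq:fp} correspond exactly to the pairs $(\tau,\theta)$
with
\begin{equation}\label{eq:curve}
d<\alpha,\qquad \tau^2=\sigma^2\mathcal A(d)+\mathcal B(d)\,v,
\end{equation}
through $S=\theta/(1-d)$ and $\lambda=S\ell(d)$.

\begin{lemma}\label{l:compare}
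If two spectra satisfy $\mathcal A_1\le\mathcal A_2$ and
$\mathcal B_1\le\mathcal B_2$ on $(0,\alpha)$, then
$\mse_1^\star\le\mse_2(\lambda)$ for all $\lambda$. The inequality is strict if
$\mathcal A_1<\mathcal A_2$.
\end{lemma}

\begin{proof}
The error $\eta(Y;\theta)-X$ equals $\tau Z-\theta\,{\rm sign}\,Y$ on
$\{|Y|>\theta\}$ and $-X$ elsewhere. Differentiating, and using
$\E Z\eta(Y;\theta)=\tau d$, we get
\begin{align}
(\tau\partial_\tau+\theta\partial_\theta)\,\mse
&=2\,\E[(\eta(Y;\theta)-X)^2;\,|Y|>\theta]>0,\label{eq:scale}\\
\mse-\tau^2d-\tfrac\theta2\partial_\theta\mse
&=\E[XY;\,|Y|<\theta]\ge0.\label{eq:thr}
\end{align}
The last inequality holds because $\E[Y1_{\{|Y|<\theta\}}\mid X]$ has the sign
of $X$.

Let $(\tau_0,\theta_0)$ solve \eqref{eq:curve} for the second spectrum, with
$d=d_0$. Choose $\alpha_0\in(d_0,\alpha)$ such that
$(\alpha^{-1}-1)\alpha_0/(1-\alpha_0)>1-\sigma^2/\tau_0^2$. Minimize $\mse$
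over the compact set
\[
\mathcal K=\big\{(\tau,\theta)\in[\sigma,\tau_0]\times(0,\infty]:\
d\le\alpha_0,\ \tau^2\ge\sigma^2\mathcal A_1(d)+\mathcal B_1(d)v\big\},
\]
where $d=0$ and $\mse=v=\E X^2$ at $\theta=\infty$. This set contains
$(\tau_0,\theta_0)$.

No point with $\theta<\infty$ and slack in the last constraint is a minimizer.
If $d<\alpha_0$, shrink $(\tau,\theta)$ proportionally and use
\eqref{eq:scale}. If $d=\alpha_0$, then $\mse<\tau^2d$. Otherwise
\eqref{eq:pyth} would give $v\ge\tau^2\alpha_0/(1-\alpha_0)$, which violates the
constraint by \eqref{eq:bounds} and the choice of $\alpha_0$. So
$\partial_\theta\mse<0$ by \eqref{eq:thr}, and raising $\theta$ lowers both $d$
and $\mse$.

A minimizer with $\theta<\infty$ therefore solves \eqref{eq:curve} for the
first spectrum. At $\theta=\infty$ the value is $\E X^2$, which is at least
$\mse_1^\star$. Indeed, for large $\theta$ the intermediate value theorem gives
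solutions of \eqref{eq:curve} with bounded $\tau$, and their errors tend to
$\E X^2$. Thus $\mse_1^\star\le\min_{\mathcal K}\mse$. If
$\mathcal A_1<\mathcal A_2$, then $(\tau_0,\theta_0)$ has slack and is not a
minimizer.
\end{proof}

Part 1 of Proposition~\ref{p:spectrum} now follows from \eqref{eq:bounds}.

For the geometric ensemble, on $\{s>0\}$ write $dg=p=o/(1+o)$, where
$o=ds/\ell=o_0e^{-\gamma U}$, and put $o_1=o_0e^{-\gamma}$. The conditions
$\E g=1$ and $\E s=1$ read $(1+o_0)/(1+o_1)=e^{\gamma d/\alpha}$ and
$d/\ell=\alpha\E_Uo$. Hence
\[
\mathcal A(d)=\frac{\alpha^2}{d^2}\,\E_Uo\;\E_Up(1-p)
=\frac{\alpha^2}{\gamma^2d^2}\,\frac{(o_0-o_1)^2}{(1+o_0)(1+o_1)}
=\Big(\frac{\sinh(\gamma d/2\alpha)}{\gamma d/2\alpha}\Big)^2,
\]
which increases with $\gamma$. For $\gamma_2>\gamma_1$, the difference
$g_2-g_1$ has mean zero and changes sign once, from positive to negative, as
$U$ grows. Since $g_1+g_2$ decreases in $U$, we get $\E(g_2^2-g_1^2)\ge0$. The
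peak-to-average ratio increases with $\gamma$, so Lemma~\ref{l:compare} gives
part 2.\hfill$\square$

\section{Low Noise Analysis}\label{a:low}

\subsection{A Differential Inequality}

Define the following functions of $a>0$:
\[
P=\Prb(|Z|<a),\quad J=\E[Z^2;|Z|<a]=P-2a\phi,\quad k=P-\frac J{a^2},\quad
\omega=\frac{a^3\phi}J,\quad L=P-k\omega .
\]
Then $k'=2J/a^3$, $(P/a)'=-J/a^2$, $L'=-k\omega'$ and $L(0+)=0$. With
$r=1-\varrho$ and $f=rP$, the definitions \eqref{eq:Hmu} become
\[
rk(a)=1-q,\qquad H=f^2/a^2,\qquad \mu=1-2f+qa^2 .
\]
The Cauchy--Schwarz inequality gives $H\le q$, and hence
\begin{equation}\label{eq:GH}
G(q)\le H(\rho_t,q)\quad\text{for every }t .
\end{equation}
Also $H\to0$ as $q-\varrho\to0$ with $q$ bounded away from one, since then
$a\to\infty$.

\begin{lemma}\label{l:convex}
At fixed $q$, the functions $a$ and $\mu$ increase in $\varrho$, the functions
$f$ and $\omega$ decrease in $\varrho$, and
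\[
\partial_\varrho^2H>0,\qquad
\partial_\varrho^2(H\mu)<\mu\,\partial_\varrho^2H .
\]
\end{lemma}

\begin{proof}
With $b=a^2/2$ we have $1/\omega=\int_0^1\sqrt{1-y}\,e^{by}\,dy$, so $\omega$
strictly decreases in $a$. Let $V$ have density proportional to this integrand.
A nonnegative variable with log-concave density satisfies $\E V^2\le2(\E V)^2$
\cite{KPB}. Thus $d^2\omega/db^2=\omega\,(2(\E V)^2-\E V^2)\ge0$, so
$-\omega'(a)/a$ is nonincreasing. So is
$k/a=\int_{-1}^1(1-x^2)\phi(ax)\,dx$. Therefore $L'/a^2$ is positive and
nonincreasing, and integration gives
\begin{equation}\label{eq:L}
0<L<P,\qquad k\omega<P,\qquad aL'\le3L .
\end{equation}

Let a dot denote $\partial_r$ at fixed $q$. From $\dot a=-ka^3/(2rJ)<0$ we
obtain
\[
\dot f=L,\qquad \ddot f=-\frac{ka^3L'}{2rJ},\qquad
\dot H=r\Big(\frac{2P^2}{a^2}+Pk\Big),\qquad
\ddot H=\frac{2P^2}{a^2}+2Pk-k^2\omega>\frac{2P^2}{a^2}.
\]
This proves all assertions but the last. Since $H\mu=H(1-2f)+qf^2$,
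\[
\partial_r^2(H\mu)-\mu\ddot H
=q\big(2\dot f^2+2f\ddot f-a^2\ddot H\big)-2\big(2\dot H\dot f+H\ddot f\big).
\]
The first bracket is negative, because $\ddot f<0$ and
$a^2\ddot H>2P^2>2\dot f^2$. For the second, use \eqref{eq:L} and
$P/J=1+2\omega/a^2$:
\[
-H\ddot f=\frac{rP^2k}{2J}\,aL'
\le\frac32\,rL\,Pk\Big(1+\frac{2\omega}{a^2}\Big)\le\frac32\dot H\dot f .
\]
So the second bracket is positive.
\end{proof}

\subsection{Optimization over $q$}

Let $K(q)=\sum_tH_t\mu_t/G(q)$, where the index $t$ means $\varrho=\rho_t$. Put
$\xi=H-qf$. From $\partial_qa=-a^3/(2rJ)$ we get
\[
\partial_qf=-\omega,\qquad\partial_qH=f,\qquad
\partial_q(H\mu)=f(1-f)+2\omega\xi,
\]
and therefore
\[
G'=1-\textstyle\sum_t(1-f_t),\qquad G-qG'=\sum_t\xi_t .
\]
So $G$ is strictly concave, and $G'\to1-T<0$ as $q\to1$.

Suppose the interval $\{G>0\}$ is nonempty. At its left end $G\to0$, by
continuity or by \eqref{eq:GH}. The numerator of $K$ stays bounded below there,
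since $H\mu\ge\varrho f^2$. Hence $K\to\infty$ at that end.

Where $G>0$ and $G'\le0$, we have $\sum_t\xi_t>0$. Now $\xi=f(f/a^2-q)$, and
both $f/a^2$ and $\omega$ decrease in $\varrho$. The blocks with $\xi_t>0$
therefore have the largest weights $\omega_t$, so $\sum_t\omega_t\xi_t>0$ and
$K'>0$. We conclude that
\begin{equation}\label{eq:qstar}
K\text{ attains its minimum }TC(\vm{\rho})\text{ at a point }q^*
\text{ with }G'(q^*)>0 .
\end{equation}

\subsection{Dependence on the Pattern}

For part 2 of Proposition~\ref{p:low}, hold $q$ fixed at the minimizer for
$\vm{\rho}$. Up to a permutation, $\vm{\rho}'$ is reached from $\vm{\rho}$ by
finitely many transfers $(\rho_i,\rho_j)\mapsto(\rho_i+\epsilon,\rho_j-\epsilon)$
with $\rho_i\ge\rho_j$ \cite[Ch.~2.B]{MOA}. Along a transfer $G$ strictly
increases, by the convexity of $H$. By \eqref{eq:GH}, $\rho_i+\epsilon$ cannot
reach $q$.

Also by \eqref{eq:GH}, $K\ge\mu(\rho_i+\epsilon,q)\ge\mu(\varrho,q)$ for all
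$\varrho\le\rho_i+\epsilon$. Lemma~\ref{l:convex} now gives, for $\epsilon>0$,
\[
\frac{dK}{d\epsilon}=\frac1G\int_{\rho_j-\epsilon}^{\rho_i+\epsilon}
\big[\partial_\varrho^2(H\mu)-K\,\partial_\varrho^2H\big]\,d\varrho<0 .
\]
This proves part 2.

For a uniform pattern, use $H\mu=qf(1-f)+(1-2f)\xi$ to write $K'=0$ as
\[
\xi\,\big[2\omega G+Tf(1-f)+(2f-1)G'\big]=0 .
\]
At $q^*$ we have $f>1-1/T\ge1/2$, so the bracket is positive and $\xi=0$. The
convex function of $a$ that defines $\delta(\rho)$ has derivative $2(qa-f/a)$.
Thus $\xi=0$ holds exactly at its minimizer. There $\mu=\delta=1-f$,
$H=q(1-\delta)$ and $G=q(1-T\delta)$. This proves both the criterion and the
formula for uniform patterns. If $T\delta\le1$, then $G\ge0$ at this $q$, and
transfers make $G$ strictly positive. This completes part 3.

\subsection{The Limit of Vanishing Noise}

If $\tau_t\to0$ and $\theta_t/\tau_t\to a\in(0,\infty)$, dominated convergence
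gives
\begin{equation}\label{eq:lim}
\E\psi(Y_t/\theta_t)^2\to1-(1-\rho_t)k(a),\qquad 1-d_t\to f_t,\qquad
\mse_t/\tau_t^2\to\mu_t .
\end{equation}

\emph{Lower bound.} Take $\sigma\to0$ and any $\lambda$ with
$\mse(\lambda)=O(\sigma^2)$. Choose $t$ with $\rho_t>0$. On $\{X_tZ<0\}$ the
absolute error is at least $\min(|X_t|,\theta_t+\tau_t|Z|)$, so
$\theta_t+\tau_t=O(\sigma)$. Hence
\[
S\le\frac{\theta_t}{(1-\rho_t)P(\theta_t/\tau_t)}=O(\sigma).
\]
Every block has $\sigma\le\tau_j\le S$ and $\theta_j\le S$. So $S$ and all
$\tau_j$ are of order $\sigma$, and the ratios $a_j=\theta_j/\tau_j$ are
bounded.

Since $d<1$, some block has $\theta_j\ge S/2$. As $\rho_j<1$, this keeps $q$
away from one. Then $1-q\le1-d_l\le a_l$ keeps every $a_l$ away from zero. Pass
to a subsequence on which $q$ and all $a_l$ converge. By \eqref{eq:lim},
$\tau_l^2/S^2=(1-d_l)^2/a_l^2\to H_l$. By \eqref{eq:Torth},
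$\sigma^2/S^2\to G(q)$, which is therefore positive. Thus
$\mse(\lambda)/\sigma^2\to K(q)/T\ge C(\vm{\rho})$.

\emph{Upper bound.} Suppose $C(\vm{\rho})<\infty$. For each $t$ and each
$S\ge0$, consider the equations in $(a,h)$
\[
\E\psi(\tilde Y/a)^2=q^*,\qquad ah=\Prb(|\tilde Y|<a),\qquad
\tilde Y=\frac{X_t}{Sh}+Z .
\]
At $S=0$, read $X_t/(Sh)$ as $\pm\infty$ if $X_t\ne0$ and as $0$ otherwise.
Both equations and their $(a,h)$-derivatives are continuous up to $S=0$. Indeed,
$h\partial_h$ acts as $-x\partial_x$ on the shift $x=X_t/(Sh)$, and the
resulting Gaussian averages are bounded and vanish at $x=0,\pm\infty$.

At $S=0$ the solution is $a=a(\rho_t,q^*)$, $h=\sqrt{H_t}$, and the Jacobian is
triangular and nonsingular. The implicit function theorem gives continuous
solutions $(a_t,h_t)$ for small $S$. Put $\tau_t=Sh_t$ and
$\theta_t=a_t\tau_t$, and define $\sigma$ and $\lambda$ by \eqref{eq:Torth}.
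Then $\sigma\sim S\sqrt{G(q^*)}$ takes all small positive values, and
$\lambda\sim SG'(q^*)$ is positive by \eqref{eq:qstar}. These are solutions of
\eqref{eq:fp}, and \eqref{eq:lim} gives
$\mse(\lambda)/\sigma^2\to C(\vm{\rho})$. This proves part 1.\hfill$\square$

\section{High Noise Analysis}\label{a:high}

\subsection{The Exponent}

Let $\bar\rho(\zeta)=\sum_t\rho_te^{-\zeta\rho_t}/\sum_te^{-\zeta\rho_t}$. Then
$\Xi$ has the sign of $\bar\rho(\zeta)(1+(2\zeta-1)e^\zeta)-1$, which is
negative for $\zeta<1/2$. The derivative of $\bar\rho$ is minus the variance of
$\rho_t$ under these weights, so $(\ln\bar\rho)'\ge-1$. For $\zeta\ge1/2$, the
second factor has logarithmic derivative larger than one. The product is thus
strictly increasing there, and it is at least $\rho(2\zeta-1)$.

Hence $\Xi$ has a unique positive zero, where it changes from negative to
positive. A non-uniform pattern has $\bar\rho(\zeta)<\rho$ for $\zeta>0$, so
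$\mathcal E(\vm{\rho})>\mathcal E(\rho)$.

\subsection{Estimates on the Fixed Point}

Constants below are uniform in $t$ and along the sequence. Since
$1/(\alpha T)\le\E s^2\le s_+$, the hypotheses give
$\nu\asymp\sigma^2+1/\alpha$ and $T\le Ts_+=O(\nu)$. Put
$\varsigma_t^2=1+\tau_t^2$ and $V=S^2q$.

The variable $X_t-F_t(X_t,\tau_tZ)$ is a function of $Y_t$. So $v_t$ is at
least the minimum MSE with known support, which is $\rho_t\tau_t^2/\varsigma_t^2$.
For $\tau=\min_t\tau_t$, \eqref{eq:fd} and \eqref{eq:bounds} then give
$\tau^2\ge\sigma^2+(\rho/\alpha-1)_+\,\tau^2/(1+\tau^2)$. Hence, for every
$\lambda$ and large $\nu$,
\begin{equation}\label{eq:taubig}
V\ge\tau_t^2\ge\sigma^2+\rho/\alpha-2\ge c\nu .
\end{equation}

\begin{lemma}\label{l:high}
Write $\epsilon$ for any quantity that is $O(e^{-c\nu})$ for some $c>0$. If
$q=O(1/\nu)$, then $V=\nu+\epsilon$, $\tau_t^2=\nu-\rho_t+\epsilon$, and both
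$S$ and $\theta_t$ equal $\lambda(1+\epsilon)$.
\end{lemma}

\begin{proof}
We have $d_t\le q$, so $\theta_t\ge S/2$. Also $\varsigma_t^2\le2V$ by
\eqref{eq:taubig}. Thus $\theta_t^2/\varsigma_t^2\ge1/(8q)\ge c\nu$. Gaussian
tail bounds give $d_t=\epsilon$, $d=\epsilon$ and
\[
(1-d_t)^2V=\E\min(Y_t^2,\theta_t^2)=(\tau_t^2+\rho_t)(1+\epsilon).
\]
So $v_t=V-\tau_t^2=\rho_t+V\epsilon$. By \eqref{eq:fc},
$1-ds_+\le\lambda/S\le1$, and hence $g=s(1+\epsilon)$. Now \eqref{eq:fd} reads
$V=\nu(1+\epsilon)+V\epsilon$, and the claims follow.
\end{proof}

\subsection{The Gain over the Zero Estimator}

With $I(a)=\E(Z-a)_+^2$, the gain in block $t$ is
\begin{equation}\label{eq:gain}
\rho_t-\mse_t=4\rho_t\Qf(\theta_t/\varsigma_t)
-2\rho_t\varsigma_t^2I(\theta_t/\varsigma_t)
-2(1-\rho_t)\tau_t^2I(\theta_t/\tau_t).
\end{equation}
As $a\to\infty$, $\Qf(a)\sim\phi(a)/a$ and $I(a)\sim2\Qf(a)/a^2$. In
particular, $I(a)\ge c\,\Qf(a)/(1+a)^2$ for all $a\ge0$.

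Write $\lambda^2=2\zeta\nu^2$. If $q=O(1/\nu)$, Lemma~\ref{l:high} shows that
$\zeta$ is bounded away from zero and that
\[
\frac{\theta_t^2}{2\tau_t^2}=\zeta(\nu+\rho_t+o(1)),\qquad
\frac{\theta_t^2}{2\varsigma_t^2}=\zeta(\nu+\rho_t-1+o(1)).
\]
If $\zeta$ is also bounded above, substitution in \eqref{eq:gain} gives
\begin{equation}\label{eq:exp}
\rho-\mse(\lambda)=\frac2\zeta\,\Qf\big(\sqrt{2\zeta\nu}\big)
\big(\Xi(\zeta)+o(1)\big).
\end{equation}

To bound the optimal gain from below, fix $\zeta>\mathcal E(\vm{\rho})$. By
\eqref{eq:qbound}, $q=O(1/\nu)$. So \eqref{eq:exp} gives a gain of
$e^{-(\zeta+o(1))\nu}$. Now let $\zeta$ decrease to $\mathcal E(\vm{\rho})$.

For the converse, take any sequence of $\lambda$ with positive gain. Some block
has positive gain, so $\varsigma_t^2I(a)<2\Qf(a)$ with
$a=\theta_t/\varsigma_t$. By \eqref{eq:taubig}, $a^2\ge c\nu$. Hence
$q\le\E Y_t^2/\theta_t^2\le a^{-2}=O(1/\nu)$. Since $\Xi<0$ below its zero,
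\eqref{eq:exp} forces $\liminf\zeta\ge\mathcal E(\vm{\rho})$. Finally,
\eqref{eq:gain} gives
\[
\rho-\mse(\lambda)\le4\max_t\Qf(\theta_t/\varsigma_t)\le2e^{-\zeta(\nu-2)} .
\]
This proves Proposition~\ref{p:high}.\hfill$\square$

\end{document}
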